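# Lower Bounds on Factored Representations of Minimal Models for Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Model minimization turns a factored Markov decision process (MDP) into an explicit MDP whose states are the classes of stochastic bisimilarity. When this minimal model is still exponentially large, one would like to have it in factored form, over new state variables if necessary. We prove unconditional limits on doing so.

For every $\varepsilon>0$ there are polynomial-size factored MDPs with $N$ Boolean variables whose minimal models have at most $2^{\varepsilon N}$ states, but for which every compact bisimilar factored MDP needs $(1-o(1))N$ variables. Here "compact" means independent action effects, described by decision trees or DNF formulas of size at most $2^{N^c}$, where $c>0$ depends on $\varepsilon$.

When the size of the description is unrestricted, the worst-case cost of factoring is quadratic. A $K$-state minimal model with rational probabilities can be realized with independent effects on $O(K^2)$ states, up to factors for the number of actions and the precision. For some polynomial-size factored MDPs this is optimal up to polylogarithmic factors. For the same MDPs, a lower bound of $K^{2-o(1)}$ holds even if effects may be correlated through decomposable circuits of size $K^{o(1)}$ and only the distribution of reward sequences has to be approximated.

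## 1 Introduction

A planning problem with a very large state space can be made manageable in two ways. *Factoring* describes states by variables, or fluents, and describes actions by their effects on individual fluents. *Aggregation* merges states that behave alike. The first shortens the description of the problem, and the second shrinks its state space.

[Givan *et al.*, 2003] connect the two. They identify stochastic bisimilarity as a suitable equivalence for aggregation, and they compute its quotient, the *minimal model*, from a factored description. The result is an explicit MDP, so the factoring is lost. If $2^{1000}$ states collapse to $2^{100}$ classes, the classes still cannot be listed. What we would want in that case is a factored MDP with about a hundred fluents. The fluentwise splitting operations of the same paper do preserve factored form, but they can only discard fluents.

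It is natural to try to improve these operations by allowing a change of variables. The known obstacles are computational: minimization is NP-hard [Givan *et al.*, 2003], and testing the stability of a partition is also intractable [Goldsmith and Sloan, 2000]. Those results say that a good reduced model may be hard to find. They leave open whether a factored one exists.

We study the existence question, and allow the reduced model to encode states in any way, including many-to-one. We make three contributions.

First, we show that a compact factored model may be unable to realize any appreciable part of the available reduction. Our examples have $N$ fluents and minimal models with $2^{o(N)}$ states. Yet every bisimilar MDP of polynomial size, in the independent-effects representation of [Givan *et al.*, 2003], has $(1-o(1))N$ fluents. The proof shows that such an MDP must remember almost all of its past trajectory, although the past has no further bearing on its behavior.

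Second, we determine what is possible with independent effects and descriptions of unlimited size. For a $K$-state minimal model with rational probabilities, $2\log K$ fluents suffice, plus terms for the actions and the precision. The factor 2 is necessary, even for inputs that are polynomial-size factored MDPs.

Third, we show that the factor 2 survives two relaxations made together. Independent effects may be replaced by decomposable circuits of subexponential size, and bisimilarity by approximate action-sequence equivalence.

Section 2 fixes definitions. Section 3 gives the upper bound, Section 4 constructs the examples, and Section 5 states the lower bounds. Section 6 discusses earlier work and the limits of our results. All proofs are in the appendix.

## 2 Background Material

### 2.1 Equivalence Notions

An MDP $\langle Q,A,T,R\rangle$ has finite sets of states and actions, transition probabilities $T$, and a reward $R(q)$ for each state. *Stochastic bisimilarity* is the coarsest equivalence under which equivalent states have equal rewards and, for each action, equal probabilities of entering each class. The *minimal model* is the quotient by this equivalence. States of different MDPs with the same actions are compared in the disjoint union.

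We say that $M'$ *covers* $M$ if every state of $M$ is bisimilar to some state of $M'$. Two MDPs are *bisimilar* if each covers the other. Our lower bounds assume only covering, so $M'$ may contain additional states with arbitrary behavior.

Two states are *action-sequence equivalent* if every sequence of actions produces the same distribution of reward sequences from both. Bisimilar states have this property [Givan *et al.*, 2003].

### 2.2 Factored Representations

A *factored MDP* with $m$ fluents has state space $\{0,1\}^m$. For each action and fluent it gives a partition of the states. Each block is described by a DNF formula and labeled with the probability that the fluent is true at the next step. Decision trees are a special case. Given the current state and action, the next values of the fluents are independent. This is the representation of [Givan *et al.*, 2003, Section 2.3].

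The *size* of a factored MDP is the total number of DNF terms in these partitions. We do not charge for the reward function, and the labels may be arbitrary real probabilities. Logarithms are to base 2.

### 2.3 Decomposable Circuits

To model correlated, or *synchronic*, effects we use *decomposable circuits*. Such a circuit is an acyclic graph in which each node computes a non-negative function of a set of fluents, called its *scope*.

- A leaf has at most one fluent in its scope.
- A sum node takes a non-negative linear combination of nodes with the same scope.
- A product node multiplies two nodes with disjoint scopes.

Independent effects need $O(m)$ nodes. A Bayesian network of treewidth $w$ needs $m^{O(1)}2^{O(w)}$ nodes [Darwiche, 2003]. A row of a transition matrix stored as an ordered decision diagram needs a number of nodes polynomial in $m$ and the size of the diagram.

## 3 Factoring a Minimal Model

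Suppose first that size is of no concern. A deterministic $K$-state model can be written on $\lceil\log K\rceil$ fluents by numbering its states. This fails for a stochastic model, because the bits in the number of the next state need not be independent. The remedy is to store the previous state together with the outcomes of some coin tosses.

**Theorem 1:** Suppose that the minimal model of $M$ has $K$ states and rational transition probabilities with common denominator $D\ge2$. Then $M$ is bisimilar to a factored MDP with at most
$$2\log K+\log|A|+\log\log D+O(1)$$
fluents.

If $M$ is factored and has rational labels, then $\log D$ can be taken to be at most the length of its description. So whenever minimization takes the number of states well below its square root, some of the gain can be kept in factored form. However, the new transition rules may be as large as an explicit table. We will see that both the square root and the large rules are unavoidable.

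## 4 A Family of Factored MDPs

### 4.1 The Successor Relation

Fix a large $n$, and let $\mathcal P$ be the set of the first $2n^9$ primes. Given tables $G_p:\mathbb Z_p\to\{0,1\}^n$, define a hash function on $2n$-bit strings, read as integers, by
$$H(v)=\bigoplus_{p\in\mathcal P}G_p(v\bmod p).$$
For $1\le j\le n/2$, let $H_j(v)$ be the first $j$ bits of $H(v)$. For $s\in\{0,1\}^n$ and $u\in\{0,1\}^{n-j}$, put
$$\mathrm{next}_j(s,u)=u\,H_j(s\,u\,0^j)\in\{0,1\}^n,$$
where juxtaposition denotes concatenation.

Let $\mathrm{Succ}_j(s)$ be the set of these $2^{n-j}$ words, and let
$$L_j=\{sx: s\in\{0,1\}^n,\ x\in\mathrm{Succ}_j(s)\}.$$
When $j$ is understood, we call $w$ a *completion* of a string $c$ if $cw\in L_j$.

**Lemma 2.1:** For all large $n$, the tables can be chosen so that the following hold for every $j$.

(a) The sets $\mathrm{Succ}_j(s)$ are distinct for distinct $s$.

(b) Suppose that $1\le t\le q\le n^4$ and $\binom qt2^{-jt}\le2^{-4n}$. Let $X$ be a set of at most $q$ strings of a common length $\ell\le n$. Then fewer than $q$ strings have $t$ or more completions in $X$.

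We fix such tables. We often use (b) with $q=t$ and $jt\ge4n$. It then says that any $t$ distinct strings of equal length are completions of fewer than $t$ common prefixes.

### 4.2 The Dynamics

For $1\le r\le\log n$, the MDP $M_{n,r}$ has one action. Its fluents form registers $0,\dots,r$ of $n$ bits each, together with a controller. The controller holds a parameter $j$, a clock, and $O(\log n)$ scratch bits. The clock advances at every step, and register bits persist unless stated otherwise. There are three stages.

1. *Drawing.* At clock value $i<r$, the transition fills the first $n-j$ bits of register $i+1$ with fair coins.
2. *Hashing.* From clock value $r$ on, the process is deterministic. It first clears its scratch bits. Then, for $i=1,\dots,r$, it writes $H_j(su0^j)$ into the last $j$ bits of register $i$, where $s$ is register $i-1$ and $u$ is the first $n-j$ bits of register $i$. It reads one register bit per step. The stage is padded to a polynomial length independent of $j$.
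3. *Reporting.* At the final $n$ clock values, ending with $\tau^*=n^{O(1)}$, the rewards are the successive bits of register $r$.

All other rewards are zero. After clock value $\tau^*$ the controller enters a halting state, and unused controller codes behave like that state.

For a state with clock value $i\le r$, define words $x_0,\dots,x_i$ as follows. The word $x_0$ is register 0, and $x_l=\mathrm{next}_j(x_{l-1},u_l)$, where $u_l$ is the first $n-j$ bits of register $l$. We call $x_i$ the *content* of the state. During drawing, the content performs a random walk along the successor relation. The registers determine the whole walk, but only its current position matters.

**Theorem 2:** $M_{n,r}$ is a factored MDP with $(r+1)n+O(\log n)$ fluents. Its transitions and rewards are given by decision trees of depth $O(\log n)$, with probability labels in $\{0,\frac12,1\}$. Two states with the same $j$ and the same clock value $i\le r$ are bisimilar if and only if they have the same content. The minimal model has between $2^n$ and $2^nn^{O(1)}$ states.

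## 5 Lower Bounds for Factored Reduced Models

### 5.1 Models with Compact Descriptions

By Theorem 1, $M_{n,r}$ is bisimilar to a factored MDP with $2n+O(\log n)$ fluents, whatever the value of $r$. Our main result is that compact models need nearly all $r+1$ registers.

**Theorem 3:** Let $n$ be large and let $1\le r\le\log n/(40\log\log n)$. Every factored MDP of size at most $2^{n^{1/(20r)}}$ that covers $M_{n,r}$ has at least
$$(r+1)n-5r\,n^{1-1/(20r)}$$
fluents.

The idea is to perturb the coins of the covering model slightly at one step. The perturbation changes the content reached at that step. Because the transition rules are small, it changes few fluents of the final state. So the states near the final state reveal several alternative successors of the preceding content, and by Lemma 2.1 these nearly identify it. Working backward, we recover the whole walk from the final state and a little advice.

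**Corollary 3.1:** For each $\varepsilon>0$ there are $c>0$ and an infinite family of polynomial-size factored MDPs with the following property. A member with $N$ fluents has a minimal model with at most $2^{\varepsilon N}$ states, but every factored MDP of size at most $2^{N^c}$ covering it has $(1-o(1))N$ fluents or more.

There is also a polynomial-size family whose minimal models have $K=2^{O(N\log\log N/\log N)}$ states, and for which covering factored MDPs of polynomial size need $(1-o(1))N$ fluents. In particular, they need $K^{\omega(1)}$ states.

### 5.2 Models with Unrestricted Descriptions

The case $r=1$ shows that Theorem 1 is tight.

**Theorem 4:** Every factored MDP that covers $M_{n,1}$, regardless of its size, has at least $2n-O(\log n)$ fluents.

Thus minimization reduces the number of states of $M_{n,1}$ to about its square root, while no change of variables saves more than $O(\log n)$ fluents.

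### 5.3 Synchronic Effects and Approximate Equivalence

One might attribute Theorem 4 to the independence of effects or to the strictness of bisimilarity. The next theorem relaxes both. It allows a different circuit for every state, and places no restriction on how the circuit depends on the state.

**Theorem 5:** Let $\lambda\ge\log n$, and let $M'$ be a one-action MDP on $\{0,1\}^m$. Suppose that:

1. the next-state distribution at each state of $M'$ has a decomposable circuit with at most $2^\lambda$ nodes; and
2. for each state of $M_{n,1}$ there is a state of $M'$ such that their distributions of the next $\tau^*$ rewards have total variation distance at most $1-2^{-\lambda}$.

Then $m\ge2n-O(n^{3/4}\lambda^{1/4})$.

**Corollary 5.1:** Fix $\varepsilon>0$. If an MDP on at most $(2-\varepsilon)n$ Boolean fluents covers $M_{n,1}$, then one of its next-state distributions needs decomposable circuits with $2^{\Omega(\varepsilon^4n)}$ nodes. This applies to the minimal model of $M_{n,1}$ under every binary encoding of that length.

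## 6 Related Work and Limitations

### 6.1 Existing Algorithms

The operations F-SPLIT and FS-SPLIT of [Givan *et al.*, 2003] choose a subset of the given fluents. Theorem 3 bounds every extension of them that introduces new fluents and returns a compact model in the same representation, however much time it spends. In the worst case such a method removes only a vanishing fraction of the fluents, even where the optimal SPLIT leaves $2^{o(N)}$ blocks.

Symbolic lumping in verification also commonly ends in an explicit model [Wimmer *et al.*, 2010], and lumping has been observed to enlarge decision diagrams [Hermanns *et al.*, 1999]. Corollary 5.1 gives a polynomial-size factored input for which no short encoding of the quotient has a small diagram of its transition matrix.

### 6.2 Other Related Work

The closest earlier question is the state-assignment problem of [Hartmanis and Stearns, 1966] and its stochastic version. [Bacon, 1964] combines lumpability with conditional independence to decompose stochastic automata, and [Paz, 1971] treats decompositions that split states. [Maler, 1995] separates a Markov chain into a source of randomness and a deterministic memory. Theorem 1 is a quantitative use of that separation. We know of no earlier lower bound on the number of fluents that applies to a polynomial-size factored MDP under arbitrary re-encoding. Counting parameters does not give one, since our examples have only polynomially many.

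Several of our tools are borrowed. Playing the low sensitivity of shallow circuits against small-set expansion is the method of [Lovett and Viola, 2012] for sampling lower bounds. We add the recursive recovery of a trajectory from its final state. Shallow-circuit lower bounds were applied to planning formalisms by [Nebel, 2000]. Dense graphs without small complete bipartite subgraphs are a classical source of lower bounds [Mehlhorn, 1979]. Hashing by sums of table entries follows [Siegel, 2004]. Lemma 5.2 iterates a standard decomposition of multilinear circuits [Raz and Yehudayoff, 2011][Martens and Medabalimi, 2014].

### 6.3 Limitations

Our bounds count fluents, and hence all assignments to them, rather than reachable states. They do not apply to abstractions that preserve only optimal values. The hash tables are obtained by a probabilistic argument.

Theorem 3 is proved for exact bisimilarity, independent effects, and DNF blocks. It does not extend to action-sequence equivalence. Under that notion a model can postpone drawing $u_i$ until it is ready to hash it, and so can alternate between two registers. We leave open whether Theorem 3 extends to blocks described by decision diagrams.

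## 7 Conclusion

The savings from aggregation and from factoring cannot always be combined. With independent effects and unrestricted rules, factoring a minimal model squares its number of states in the worst case, up to the factors in Theorem 1. With compact DNF rules, the cost is not bounded by any polynomial, and the original MDP may already have nearly the fewest fluents possible.

## Appendix

We use three published results.

**Fact A** [Boppana, 1997]. There is an absolute constant $C$ such that an unbounded fan-in AND/OR circuit on literals, with depth $d$ and $\sigma\ge2$ gates, has average sensitivity at most $(C\log\sigma)^{d-1}$.

Consequently, flipping each bit of a uniform input independently with probability $\delta$ changes the output with probability at most $\delta(C\log\sigma)^{d-1}$. To see this, make the flips one at a time and note that each intermediate input is uniform.

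**Fact B** (small-set expansion [O'Donnell, 2014, Chapter 9]). Let $U,U'$ be uniform bit strings whose coordinate pairs are independent, each with correlation $\rho\in[0,1]$. A set of measure $a$ contains both $U$ and $U'$ with probability at most $a^{2/(1+\rho)}$.

By approximation with cylinder sets, this also holds for measurable sets of infinite strings.

**Fact C** (sub-additivity of entropy [Boucheron *et al.*, 2013, Chapter 4]). Let $\eta(x)=x\log(1/x)$, with $\eta(0)=0$. Let $f\ge0$ be a function on a finite product probability space with $k$ coordinates, and let $\mathbb E_i$ average over coordinate $i$. Then
$$\eta(\mathbb Ef)-\mathbb E\eta(f)\le\sum_{i=1}^k\bigl(\mathbb E\eta(\mathbb E_if)-\mathbb E\eta(f)\bigr).$$

### Proof of Theorem 1

Let $b$ be the least power of two with $2^b\ge D$, and let $c$ be the least power of two with $c\ge2K$. Take the following independent coins:

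- $\log c$ fair coins;
- one coin with odds $2^{2^l}:1$ for each $0\le l<\log b$;
- one coin with odds $(D-1):1$.

The probabilities of the joint outcomes are proportional to integer weights. For each $0\le y<b$ there are $c$ outcomes of weight $2^y$ and another $c$ of weight $(D-1)2^y$. The total weight is $W=cD(2^b-1)$. The smallest weight is 1. Since $D-1\le2^b$, consecutive distinct weights differ by a factor of at most 2.

We claim that any distribution $(p_1,\dots,p_K)$ with denominator $D$ is the distribution of some function of these coins. Make $K$ bins with integer capacities $Wp_i$, and place the outcomes in decreasing order of weight. The total remaining capacity always equals the total unplaced weight.

When an outcome of weight $w>1$ is due, at least $2K$ outcomes of the next smaller weight are unplaced, and that weight is at least $w/2$. The remaining capacity is therefore at least $Kw$, so some bin has room. An outcome of weight 1 fits because the remaining capacities are integers. At the end every bin is full, which proves the claim.

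A state of the new MDP is a pair consisting of a name and an outcome of the coins. A name is either a state $B$ of the minimal model or a pair $(B,\alpha)$ with $\alpha\in A$. Unused codes are treated as the name of one fixed state.

Define a map $\phi$ onto the minimal model as follows. A state named $B$ maps to $B$. A state named $(B,\alpha)$ maps to the value that the claim assigns to its coins for the distribution $T(B,\alpha,\cdot)$. Give state $y$ the reward of $\phi(y)$. Action $\alpha$ at $y$ sets the name to $(\phi(y),\alpha)$ and tosses all the coins again.

The effects are independent, and $\phi$ is surjective and preserves rewards and block transition probabilities. So the two MDPs are bisimilar. The number of fluents is $\lceil\log(K(|A|+1))\rceil+\log c+\log b+1$. ∎

### Proof of Lemma 2.1

Choose all table entries independently and uniformly. Consider at most $n^8$ distinct inputs to $H$, and let $v$ be one of them. The difference between $v$ and any other input has fewer than $2n$ prime factors. So some prime in $\mathcal P$ gives $v$ a residue shared with none of the others. Each value of $H$ thus includes a table entry that the others do not use, and $H$ is $n^8$-wise independent and uniform.

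For (a), fix $j$ and $s\ne s'$, and fix $4n$ distinct strings $u$. Equal successor sets would force $H_j(su0^j)=H_j(s'u0^j)$ for all of them. This has probability at most $2^{-4n}$, and there are at most $n2^{2n}$ choices of $j,s,s'$.

For (b), fix $j,t,q,\ell$. A violation is witnessed by $q$ distinct prefixes, a list of $q$ suffixes (possibly with repetitions), and, for each prefix, $t$ positions in the list that hold distinct completions of it. There are at most $2^{2nq}\binom qt^q$ candidate witnesses.

Each candidate specifies $qt$ distinct strings that must lie in $L_j$. If two of them agree on their first $2n-j$ bits, this is impossible. Otherwise it has probability $2^{-jqt}$. So a violation has probability at most
$$2^{2nq}\left(\tbinom qt2^{-jt}\right)^q\le2^{-2n}.$$
There are polynomially many choices of $j,t,q,\ell$, so (a) and (b) hold together with probability tending to one. ∎

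### Proof of Theorem 2

To compute one bit of $H$, the controller scans the input once for each prime. It keeps the current residue, and at the end of the scan adds the appropriate table bit to an accumulator. The primes are polynomially bounded, so this takes polynomial time and $O(\log n)$ scratch bits. The tables are built into the controller's transition rule.

The reward, and the distribution of each fluent's next value, are determined by the controller and at most one register bit selected by it. This gives trees of depth $O(\log n)$.

States with clock value at least $r$, and halted states, have deterministic futures. Two such states are bisimilar exactly when their reward sequences agree. A reward sequence is determined by the clock and an $n$-bit word, so these states form at most $(\tau^*+1)2^n+1$ classes. At clock value $r$ the word reported is the content. This proves the assertion about contents for $i=r$ and gives at least $2^n$ classes.

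Now let $i<r$, and assume the assertion for $i+1$. A state with content $x$ has reward zero and moves uniformly to the distinct classes indexed by $\mathrm{Succ}_j(x)$. By Lemma 2.1(a), two such states are bisimilar exactly when their contents agree. These clock values contribute at most $rn2^n$ further classes. ∎

### Proof of Theorem 3

Let $M'$ be the covering MDP, with $m$ fluents and size $S$. We may assume $m\le(r+1)n$. Put
$$t=\lceil n^{1/(20r)}\rceil,\qquad j=\lceil4n/t\rceil,\qquad h=n-j,\qquad\delta=t/n.$$
Then $t\ge\log^2n$, $S\le2^t$, and $h\ge n/2$. Uniformly in $r$, we have $t^r\le n^{1/20+o(1)}$ and $2^{O(r)}=n^{o(1)}$.

Say that a state of $M'$ has *content $x$ at level $i$* if it is bisimilar to the states of $M_{n,r}$ with parameter $j$, clock value $i$, and content $x$. By Theorem 2, a state has at most one content at each level. For each word $s$, fix a state $z(s)$ with content $s$ at level 0.

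*The random run.* Choose $X_0$ uniformly and put $Z_0=z(X_0)$. Let $p_f(z)$ be the probability that fluent $f$ is true after state $z$. For $1\le i\le r$, make $f$ true in $Z_i$ exactly when
$$U_{i,f}<p_f(Z_{i-1}).$$
Here the $U_{i,f}$ are independent and uniform in $[0,1]$, each given by an infinite string of fair bits. Write $U_i$ for all the bits used at step $i$.

By bisimilarity, $Z_i$ almost surely has a content $X_i$ at level $i$. Given the earlier steps, $X_i$ is uniform on $\mathrm{Succ}_j(X_{i-1})$. Hence $(X_0,\dots,X_r)$ is uniform on a set of $2^{n+rh}$ walks.

An *$i$-variant* of the run is obtained by flipping each bit of $U_i$ independently with probability $\delta$, keeping all other random choices, and recomputing the states. We mark its variables with primes. A variant has the same distribution as the original run, and agrees with it before step $i$.

*Step 1: independent variants have different contents.* Condition on the run before step $i$. Up to null sets, the content $X_i$ divides the values of $U_i$ into $2^h$ sets of measure $2^{-h}$. The step-$i$ bits of two independently generated $i$-variants have correlation $\rho=(1-2\delta)^2$, and $(1-\rho)/(1+\rho)\ge\delta$. By Fact B, their level-$i$ contents agree with probability at most
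$$2^h\,2^{-2h/(1+\rho)}\le2^{-h\delta}\le2^{-t/2}.\tag{1}$$

*Step 2: a variant ends near the original run.* Fix $X_0$, and truncate every $U_{i,f}$ to $b=\lceil4\log n\rceil$ bits. For a fixed threshold, truncation changes the comparison with probability at most $2^{-b}$. By considering the first step at which they differ, we see that the truncated and exact runs differ with probability at most $rm2^{-b}$.

In the truncated run, each new fluent is a DNF formula in the previous fluents and its own $b$ random bits. The formula has one term for each pair consisting of a term of a block and a $b$-bit number below that block's label. One step uses at most $S2^b$ terms in all.

Compose the $r$ steps and push negations to the inputs, which at most doubles the number of gates. Each final fluent is then computed from the random bits by a circuit of depth $2r$ and size $2^{O(t)}$. Apply Fact A to flips of the bits of $U_i$; flipping only these bits obeys the same bound. The expected Hamming distance between $Z_r$ and $Z_r'$ is at most
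$$m\bigl(\delta\,(O(t))^{2r}+2rm2^{-b}\bigr)\le n^{3/20+o(1)},$$
where we used $m\delta\le(r+1)t$. By Markov's inequality,
$$\Pr[\mathrm{dist}(Z_r,Z_r')>\sqrt n\,]\le n^{-7/20+o(1)}.\tag{2}$$

*Step 3: lists of possible past contents.* For every state $z$ of $M'$ we define sets of words $D_r(z),\dots,D_0(z)$. The set $D_r(z)$ consists of the level-$r$ content of $z$, if there is one. For $i=r,\dots,1$, let $D_{i-1}(z)$ consist of the words that have at least $t$ successors in
$$\bigcup_{z':\,\mathrm{dist}(z,z')\le\sqrt n}D_i(z').$$

A ball of radius $\sqrt n$ has at most $B=(m+1)^{\sqrt n}$ points. Let $\Delta_i=\max(1,\max_z|D_i(z)|)$. By Lemma 2.1(b) with $q=t$, any $t$ distinct words have fewer than $t$ common predecessors. Therefore
$$\Delta_r=1,\qquad\Delta_{i-1}\le t(B\Delta_i)^t\le(2B\Delta_i)^t.$$
It follows that $\log\Delta_i\le2t^r\log(2B)\le n^{11/20+o(1)}$. For large $n$, then,
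$$\sum_{i=0}^r\log\Delta_i\le n^{3/5}.\tag{3}$$

*Step 4: the lists usually contain the true walk.* Let $\varepsilon_i=\Pr[X_i\notin D_i(Z_r)]$, so that $\varepsilon_r=0$. Given the run, generate $t$ independent $i$-variants. Their level-$i$ contents are almost surely successors of $X_{i-1}$. So $X_{i-1}\in D_{i-1}(Z_r)$ provided that:

- these $t$ contents are distinct;
- each variant ends within distance $\sqrt n$ of $Z_r$; and
- each variant satisfies $X_i'\in D_i(Z_r')$.

Each variant is distributed as the original run, so it fails the last condition with probability $\varepsilon_i$. With (1) and (2), this gives
$$\varepsilon_{i-1}\le t^22^{-t/2}+t\,n^{-7/20+o(1)}+t\varepsilon_i\le n^{-1/4}+t\varepsilon_i.$$
Hence $\varepsilon_i\le t^rn^{-1/4}\le n^{-1/5+o(1)}$, and $\sum_i\varepsilon_i\le\frac12$ for large $n$.

*Step 5: counting.* With probability at least $\frac12$, the walk lies in $D_0(Z_r)\times\dots\times D_r(Z_r)$. The walk is uniformly distributed, and $Z_r$ takes at most $2^m$ values. Thus
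$$2^{n+rh-1}\le2^m\prod_{i=0}^r\Delta_i.$$
By (3),
$$m\ge(r+1)n-r\lceil4n/t\rceil-1-n^{3/5}\ge(r+1)n-5rn/t$$
for large $n$. ∎

### Proof of Corollary 3.1

By Theorem 2, $N=(r+1)n+O(\log n)$ and $\log K=n+O(\log n)$. For the first assertion, apply Theorem 3 with $r=\lceil1/\varepsilon\rceil$ and $c=1/(21r)$. For the second, take $r=\lfloor\log n/(40\log\log n)\rfloor$. Then $n^{1/(20r)}\ge\log^2n$, so Theorem 3 applies to every polynomial size bound, and its error term is $o(n)$. ∎

### Proof of Theorem 4

A *line* in a product space is a set obtained by fixing all coordinates but one.

**Lemma 4.1:** Let $\{f_w\}$ be a finite family of functions from a finite product probability space with at most $k$ coordinates to $[0,1]$. Suppose that $\mathbb Ef_w\le\theta\le1$ for all $w$. Call a line *rich* if at least $t$ of the functions are non-zero somewhere on it. Let $Y$ be the set of points that lie on no rich line. Then
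$$\sum_w\mathbb E[f_w\mathbf 1_Y]\le t\,\theta^{1/k}.$$

**Proof:** By adding trivial coordinates we may assume that there are exactly $k$. Replace each $f_w$ by $f_w\mathbf 1_Y$. Now fewer than $t$ functions are non-zero on any line. Let $\beta=\sum_w\mathbb Ef_w$, and assume $\beta>0$.

Since $\eta(f_w)\ge0$, Fact C gives $\eta(\mathbb Ef_w)\le\sum_i\mathbb E\eta(\mathbb E_if_w)$. Sum this over $w$. The left side is at least $\beta\log(1/\theta)$. On the right, for each $i$ and at each point, at most $t$ of the numbers $\mathbb E_if_w$ are non-zero. Two applications of the concavity of $\eta$ give
$$\mathbb E\sum_w\eta(\mathbb E_if_w)\le\mathbb E\Bigl[t\,\eta\Bigl(\tfrac1t\sum_w\mathbb E_if_w\Bigr)\Bigr]\le t\,\eta(\beta/t)=\beta\log(t/\beta).$$
So $\log(1/\theta)\le k\log(t/\beta)$, as required. ∎

To prove the theorem, let $M'$ cover $M_{n,1}$ with $m\le2n$ fluents. Put
$$q=n^4,\quad t=4n,\quad g=\lfloor\log q\rfloor,\quad j=\lceil\log q\rceil+1,\quad h=n-j.$$
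Lemma 2.1(b) applies, since $\binom qt2^{-jt}\le(q2^{-j})^t\le2^{-4n}$. Divide the fluents into $k=\lceil m/g\rceil$ fixed groups of at most $g$, and treat each group as one coordinate. Define contents and the states $z(s)$ as in the proof of Theorem 3.

Fix $s$. The next-state distribution at $z(s)$ is a product over the groups. For $x\in\mathrm{Succ}_j(s)$, let $f_x$ be the indicator of having content $x$ at level 1. Each $f_x$ has mean $2^{-h}$, and their sum is almost surely 1. Since $h/k\ge(2-o(1))\log n$, Lemma 4.1 shows that the points on no rich line have probability at most $t2^{-h/k}\le\frac12$.

Each point has probability at most $2^{-h}$, so each line has probability at most $2^{g-h}$. Hence at least $2^{h-g-1}$ lines are rich for $s$.

The level-1 contents occurring on a given line form a set of at most $2^g\le q$ words, and this set does not depend on $s$. By Lemma 2.1(b), the line is rich for fewer than $q$ values of $s$. There are at most $k2^m$ lines, so
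$$2^n\,2^{h-g-1}\le qk\,2^m.$$
This gives $m\ge2n-13\log n-O(1)$. ∎

### Proof of Theorem 5

**Lemma 5.2:** Let $k,g\ge1$ be integers. Suppose that a distribution on at most $kg$ fluents has a decomposable circuit with at most $\sigma$ nodes. Then it is a mixture of at most $\sigma^k$ distributions, each of which is a product over at most $k$ groups of at most $2g$ fluents. The groups may depend on the component.

**Proof:** We prove the corresponding statement for sums of non-negative functions, by induction on $k$. Normalizing the non-zero terms then gives the lemma. If the scope has at most $2g$ fluents, one term with one group suffices.

Otherwise, call a node *large* if its scope has more than $2g$ fluents, and *medium* if the number lies in $(g,2g]$. Write $F_a$ for the function at node $a$. For each large or medium node $a$, we express
$$F_a=\sum_{v\text{ medium}}F_v\,J_{a,v}.$$
Here $J_{a,v}$ is zero unless the scope of $v$ is contained in that of $a$, and its scope is the difference of the two. We define it from the bottom up.

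- If $a$ is medium, put $J_{a,a}=1$ and $J_{a,v}=0$ for $v\ne a$.
- If $a$ is a large sum node, its children $b$ are large. Take the same linear combination of the $J_{b,v}$.
- If $a$ is a large product node, its child $b$ of larger scope is large or medium. With $b'$ the other child, put $J_{a,v}=J_{b,v}F_{b'}$.

Fix $v$ and discard zero terms. These equations form a decomposable circuit for $J_{\mathrm{root},v}$. It uses at most one node for each original node whose scope contains that of $v$, together with original nodes whose scopes are disjoint from that of $v$. No node is of both kinds, so the circuit has at most $\sigma$ nodes. Its scope has at most $(k-1)g$ fluents. Apply the induction hypothesis to it, add the scope of $v$ as one more group, and sum over the at most $\sigma$ choices of $v$. ∎

To prove the theorem, put $t=\lfloor(n/\lambda)^{1/4}\rfloor$. We may assume that $m\le2n$ and that $t$ exceeds a sufficiently large constant, since otherwise the conclusion is trivial. Put
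$$j=\lceil4n/t\rceil,\quad h=n-j,\quad k=t^2,\quad g=\lceil2n/k\rceil,$$
$$a=2\lambda+\log(t\tau^*)+3,\qquad\kappa=2ka.$$
Since $\log n\le\lambda\le n/t^4$, we have $a=O(\lambda)$ and $g,\kappa=O(n/t^2)$. In particular, $j\le n/2$ and $\kappa\le h-\lambda-1$.

For a run $Z_0,\dots,Z_{\tau^*}$ of $M'$, let $X$ be the word formed by its last $n$ rewards. Let $W_\tau$ be the part of $X$ produced after time $\tau$. Thus $W_0=X$ and $W_{\tau^*}$ is empty.

*Step 1: few strings are exposed.* For $0\le\tau<\tau^*$ and any state $y$, let $P_\tau(w\mid y)$ be the probability that $W_\tau=w$ when the process is at $y$ at time $\tau+1$. For a subcube $\Gamma\subseteq\{0,1\}^m$ with at most $2g$ free fluents, put
$$\Lambda_\tau(\Gamma)=\{w:P_\tau(w\mid y)>2^{-\kappa}\text{ for some }y\in\Gamma\}.$$
This set has at most $2^{2g+\kappa}$ members.

Call a string of $L_j$ *exposed* if, for some $\tau$ and $\Gamma$, it can be written as $cw$, where $w\in\Lambda_\tau(\Gamma)$ and $c$ has at least $t$ completions in $\Lambda_\tau(\Gamma)$.

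To specify an exposed string, choose $\tau$, $\Gamma$, the $t$ completions, and $w$. By Lemma 2.1(b) with $q=t$, fewer than $t$ choices of $c$ remain. So the number of exposed strings is at most
$$\tau^*\cdot2^m\sum_{i\le2g}\binom{2n}{i}\cdot2^{(2g+\kappa)(t+1)}\cdot t\;\le\;2^{m+O(n/t)}.\tag{4}$$
Here we used that the logarithm of the binomial sum is $O((n/t^2)\log t)$.

*Step 2: many successors are produced.* Fix $s$. From a state of $M_{n,1}$ with clock value 0, parameter $j$, and content $s$, the reported word is uniform on $\mathrm{Succ}_j(s)$. Start $M'$ at the corresponding state given by the second hypothesis. Total variation distance cannot increase when we keep only the last $n$ rewards, so
$$\sum_{x\in\mathrm{Succ}_j(s)}\min\bigl(\Pr[X=x],2^{-h}\bigr)\ge2^{-\lambda}.$$
Let $E_s$ be the set of $x\in\mathrm{Succ}_j(s)$ with $\Pr[X=x]\le2^{\lambda+1-h}$. At most $2^{h-\lambda-1}$ words exceed this threshold, and they contribute at most $2^{-\lambda-1}$ to the sum. Therefore
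$$\Pr[X\in E_s]\ge2^{-\lambda-1}.\tag{5}$$

*Step 3: these successors are usually exposed.* Let $\pi_\tau$ be the conditional probability, given $Z_\tau$, of the value that $W_\tau$ actually takes. Since $Z_{\tau+1}$ determines its own reward, we have $\pi_{\tau+1}=P_\tau(W_\tau\mid Z_{\tau+1})$. If $X\in E_s$, then $\pi_0\le2^{-\kappa}$, whereas $\pi_{\tau^*}=1$. So for some $\tau$,
$$\pi_\tau\le2^{-\kappa}<\pi_{\tau+1}.\tag{6}$$

Fix $\tau$ and condition on $Z_0,\dots,Z_\tau$. We bound the probability that (6) holds and that $sX$ is an unexposed member of $L_j$.

Let $c$ be $s$ followed by the part of $X$ already produced, and let $\mu$ be the next-state distribution at $Z_\tau$. Let $V$ be the set of completions $w$ of $c$ with $\Pr[W_\tau=w\mid Z_\tau]\le2^{-\kappa}$. For $w\in V$, let $f_w(y)=P_\tau(w\mid y)$ when this exceeds $2^{-\kappa}$, and $f_w(y)=0$ otherwise. Then $\mathbb E_\mu f_w\le2^{-\kappa}$, and the probability in question is
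$$\sum_{w\in V:\ cw\text{ unexposed}}\mathbb E_\mu f_w.\tag{7}$$

By Lemma 5.2, $\mu$ is a mixture of at most $2^{k\lambda}$ product distributions. The components of weight below $2^{-\kappa/2}$ together contribute at most $2^{k(\lambda-a)}\le2^{\lambda-a}$ to (7).

Any other component $\nu$ satisfies $\mathbb E_\nu f_w\le2^{-\kappa/2}$ for all $w\in V$. Its lines are subcubes with at most $2g$ free fluents. If $y$ lies on a line $\Gamma$ that is rich for the family $\{f_w\}_{w\in V}$, then $c$ has at least $t$ completions in $\Lambda_\tau(\Gamma)$. In that case $cw$ is exposed whenever $f_w(y)>0$. So only points on no rich line contribute to (7). By Lemma 4.1, the corresponding sum under $\nu$ is at most $t2^{-\kappa/(2k)}=t2^{-a}$.

Averaging over components and histories, and summing over $\tau$, we get
$$\Pr[X\in E_s\text{ and }sX\text{ is unexposed}]\le\tau^*\bigl(2^{\lambda-a}+t2^{-a}\bigr)\le2^{-\lambda-2}.$$

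*Step 4: counting.* By (5), the words $x\in E_s$ with $sx$ exposed have total probability at least $2^{-\lambda-2}$. Each has probability at most $2^{\lambda+1-h}$, so there are at least $2^{h-2\lambda-3}$ of them. Summing over $s$ and comparing with (4) gives
$$m\ge n+h-2\lambda-3-O(n/t)=2n-O(n^{3/4}\lambda^{1/4}).\qquad∎$$

### Proof of Corollary 5.1

Bisimilar states have the same distribution of reward sequences, so a covering MDP satisfies the second hypothesis of Theorem 5. Let $\sigma$ be the largest circuit size needed by any of its next-state distributions, and take $\lambda=\max(\log n,\log\sigma)$. The theorem gives $\varepsilon n=O(n^{3/4}\lambda^{1/4})$, so $\log\sigma=\Omega(\varepsilon^4n)$ for large $n$. For an encoding of the minimal model, give each unused code a self-loop, whose distribution needs only $O(n)$ nodes. ∎
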